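\documentclass[journal,technote,twocolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathfrak D}
\newcommand{\Dloc}{\mathfrak D_{\rm loc}}

\begin{document}

\title{Strong structural accessibility of nonlinear networked systems is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angulo, Aparicio and Moog characterized the networks that admit \emph{some} accessible, or some observable, meromorphic dynamics, and found two dual path conditions. Here we ask which networks make \emph{all} their meromorphic dynamics accessible, or observable. For linear systems these two questions are again dual, and both are easy to decide. We show that nonlinearity separates them. Observability is guaranteed exactly when the outputs satisfy a zero forcing condition, which can be checked in linear time. By contrast, no algorithm decides whether a network with arbitrarily many inputs guarantees accessibility. This remains true for acyclic networks whose paths have at most four edges, and when only polynomial control-affine dynamics are allowed. The reason is that any system of algebraic partial differential equations with integer coefficients can be encoded in an unweighted directed graph. Duality is recovered for undirected networks and for networks with a self-loop at every state node.
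\end{abstract}

\begin{IEEEkeywords}
networks; nonlinear systems; accessibility; observability; zero forcing; undecidability.
\end{IEEEkeywords}

\section{Introduction}

For many biological and technological systems we know which variables interact, but not the laws of their interactions. Structural control theory studies what can be concluded from this information \cite{lin,liu16}. For nonlinear dynamics, Angulo, Aparicio and Moog \cite{aam} proved that a network admits an accessible system iff the inputs reach every state node, and an observable system iff every state node reaches the outputs. Reversing the edges exchanges the two conditions. Recent work extends this kind of analysis to polynomial dynamics on hypergraphs \cite{pickard}.

Such results leave room for exceptional dynamics, and models of real systems are often exceptional because they have conservation laws or symmetries \cite{liu13}. The linear theory addresses this with \emph{strong} structural controllability, which requires every system with the given graph to be controllable. That property has simple graph characterizations, both for constant \cite{my,mzc,td} and for time-varying coefficients \cite{rhs}. Remark 2 of \cite{aam} exhibits a linearly structurally controllable graph that carries a nonlinear conservation law. This suggests a question that, to our knowledge, has not been studied: which graphs carry no exceptional nonlinear dynamics at all?

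In this Note we answer this question for the meromorphic dynamics of \cite{aam}. For observability, the answer is a zero forcing condition. For accessibility, we prove that no checkable condition exists: the problem is undecidable when the number of inputs is unrestricted. An instance of this problem is only a finite directed graph, with no coefficients, exponents or constraints between its edges. Nevertheless, for every system of algebraic partial differential equations (PDEs) with integer coefficients, we construct a graph that carries a non-accessible system iff the equations have a meromorphic solution.

Three ideas in our proofs have known sources. Propagating control from node to node is standard in the linear theory, and a related argument gives sufficient conditions for networks of anharmonic oscillators \cite{ce}. Expressing arithmetic through linear dependence goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{mnev}. Defining integers by the equation $zg'=\nu g$ is a classical device in undecidability results for differential equations, see Denef and Lipshitz \cite{dl}. Our contribution is to make a dependency graph alone enforce arithmetic and differentiation on otherwise arbitrary dynamics.

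Section II recalls the linear results. Section III formulates the problem and states our theorems, which are proved in Sections IV and V. Section VI discusses their scope.

\section{Preliminaries}

A graph $\G$ has state nodes ${\sf X}=\{x_1,\dots,x_N\}$, input nodes ${\sf U}=\{u_1,\dots,u_M\}$ and output nodes ${\sf Y}$. Its edges go from ${\sf X}\cup{\sf U}$ to ${\sf X}$, and from ${\sf X}$ to ${\sf Y}$. Self-loops are allowed. We use the same symbol for a node and its variable. If $v\to w$, then $w$ is a \emph{successor} of $v$ and $v$ is a \emph{predecessor} of $w$. The set of predecessors of $w$ is $T(w)$. Outputs are ignored when discussing accessibility, and a \emph{sink} is then a state node without successors. The \emph{dual} of a graph is obtained by reversing its edges and exchanging inputs with outputs.

\begin{definition}
Color the inputs black and the state nodes white. Whenever a black node has exactly one white successor, it \emph{forces} that successor to become black. The graph is \emph{input-forced} if all state nodes eventually become black. It is \emph{output-forced} if its dual is input-forced.
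\end{definition}

This is the zero forcing rule \cite{mzc,td}. It fails precisely when there is a nonempty ${\sf V}\subseteq{\sf X}$ such that no node outside ${\sf V}$ has exactly one successor in ${\sf V}$. Keeping a count of the white successors of each node implements the rule in linear time.

Let $\D_L(\G)$ be the class of systems $\dot x=Ax+Bu$, $y=Cx$ whose nonzero coefficients are exactly the edges of $\G$. We quote the following for comparison only.

\begin{theorem}[\cite{my,rhs}]\hfill
\begin{itemize}
\item[(i)] All systems in $\D_L(\G)$ are controllable iff, for every nonempty ${\sf V}\subseteq{\sf X}$, some node has exactly one successor in ${\sf V}$, and such a node exists outside ${\sf V}$ whenever each node of ${\sf V}$ has a successor in ${\sf V}$.
\item[(ii)] All continuous-time linear time-varying systems with nonzero pattern $\G$ are controllable iff $\G$ is input-forced.
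\end{itemize}
The conditions for observability are the duals of these.
\end{theorem}

\begin{example}\label{ex:1}
Take the edges $u\to x_1$, $u\to x_2$ and $x_1\to x_2$. All linear systems with this graph are controllable, since $\det(B,AB)=a_{21}b_1^2\ne0$. However, the system $\dot x_1=u$, $\dot x_2=x_1u$ has the same graph and conserves $x_2-x_1^2/2$.
\end{example}

\section{Problem statement and Main results}

Consider systems
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x).
\end{equation}
A \emph{box} is a product of open intervals, possibly unbounded. A function on a box is \emph{meromorphic} if it is a quotient of real-analytic functions. It \emph{depends on} $v$ if its partial derivative $\partial_v$ is not identically zero. By the identity theorem, this is unaffected by shrinking the box. We write $f_w$ for the right-hand side of the equation for $\dot w$. System \eqref{eq:sys} \emph{has graph} $\G$ if the function attached to each state or output node $w$ depends on exactly the variables in $T(w)$.

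As in \cite{aam}, $\D(\G)$ is the class of systems with graph $\G$ that are meromorphic on all of $\mathbb R^{N+M}$. We also use the class $\D_P(\G)$ of those that are polynomial and affine in $u$, and the class $\Dloc(\G)$ of those that are meromorphic on some box. Thus
$$\D_L(\G)\subseteq\D_P(\G)\subseteq\D(\G)\subseteq\Dloc(\G).$$

An \emph{autonomous element} is a non-constant function $\xi(x)$ none of whose time derivatives depends on $u$. A system is \emph{accessible} if it has no autonomous element \cite{cmp}. We allow $\xi$ to be any analytic function on a sub-box, whereas \cite{aam} takes $\xi$ meromorphic. Our results hold with either convention, because each non-accessible system that we construct has an autonomous element meromorphic on its whole domain.

Let $\mathcal K$ be the field of meromorphic functions of $x,u,\dot u,\dots$ A system is \emph{observable} if the row vectors $\partial y_i^{(j)}/\partial x$, $j\ge0$, span $\mathcal K^N$. This is the rank form of the absence of hidden elements \cite{cmp,aam}.

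\begin{definition}
$\G$ is \emph{strongly structurally accessible} (resp.\ \emph{observable}) if every system in $\D(\G)$ is accessible (resp.\ observable).
\end{definition}

These two properties behave very differently:

\begin{theorem}\label{thm:main}\hfill
\begin{itemize}
\item[(i)] No algorithm decides whether a given graph, with any number of inputs, is strongly structurally accessible. This holds even for acyclic graphs whose paths have at most four edges, and with $\D(\G)$ replaced by any class between $\D_P(\G)$ and $\D(\G)$.
\item[(ii)] A graph is strongly structurally observable iff it is output-forced. The same holds with $\Dloc(\G)$ in place of $\D(\G)$.
\end{itemize}
\end{theorem}
\begin{proof}
Point (i) is proved in Section IV-D, and point (ii) in Section V.
\end{proof}

Duality already fails with three state nodes:

\begin{example}\label{ex:2}
Let $T(x_1)=\{u_1\}$, $T(x_2)=\{x_1,u_2\}$ and $T(x_3)=\{u_1,u_2\}$. This graph is not input-forced, since each input has two successors.
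\begin{itemize}
\item[1.] It is strongly structurally accessible. Otherwise, Lemma \ref{lem:sink} below gives $\theta(x_1,x_2)$ and a constant $c$ with
$$\partial_{x_1}\theta\,f_1(u_1)+\partial_{x_2}\theta\,f_2(x_1,u_2)=f_3(u_1,u_2)-c.$$
Differentiating in $u_1$ shows that $\partial_{x_1}\theta$ is constant. Differentiating in $u_2$ shows that $\partial_{x_2}\theta\not\equiv0$. Differentiating in $x_1$ then gives $\partial_{x_2}\theta\,\partial_{x_1}f_2\equiv0$, a contradiction.
\item[2.] Its dual is not strongly structurally observable. It carries the system
\begin{gather*}
\dot x_1=e^{x_2},\quad \dot x_2=\dot x_3=1,\\
y_1=x_1e^{-x_3},\quad y_2=x_2-x_3,
\end{gather*}
for which the initial states $(e^\lambda x_1,x_2+\lambda,x_3+\lambda)$, $\lambda\in\mathbb R$, all give the same output.
\end{itemize}
\end{example}

\subsection{Graphs that encode differential equations}

A \emph{differential system} $\E$ is a finite list of conditions $P\equiv0$ or $P\not\equiv0$. Each $P$ is a polynomial with integer coefficients in finitely many unknown functions of $z=(z_1,\dots,z_n)$, $n\ge1$, and their partial derivatives. Exponents and orders of derivatives are written in unary. Theorem \ref{thm:main}-(i) follows from this universality result:

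\begin{theorem}\label{thm:univ}
From any differential system $\E$ one can construct, in polynomial time, an acyclic graph $\G_\E$ whose paths have at most four edges, such that:
\begin{itemize}
\item[(i)] $\D(\G_\E)$ contains a non-accessible system iff $\E$ has a meromorphic solution on $\mathbb R^n$;
\item[(ii)] $\Dloc(\G_\E)$ contains a non-accessible system iff $\E$ has an analytic solution on some box;
\item[(iii)] if $\E$ has a polynomial solution, then some system in $\D_P(\G_\E)$ conserves a non-constant polynomial.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}\hfill
\begin{itemize}
\item[(i)] There is no computable function $D$ such that every graph with $K$ nodes that carries a non-accessible polynomial system carries one of degree at most $D(K)$.
\item[(ii)] Deciding whether all systems in $\Dloc(\G)$ are accessible is polynomial-time equivalent to deciding whether a differential system has no local analytic solution. It is EXPSPACE-hard.
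\end{itemize}
\end{corollary}

\subsection{Networks for which duality survives}

\begin{proposition}\label{prop:dual}\hfill
\begin{itemize}
\item[(i)] If $\G$ is input-forced, then all systems in $\Dloc(\G)$ are accessible.
\item[(ii)] Suppose that each state node either has a self-loop or has all its outgoing edges reciprocated. Then $\G$ is strongly structurally accessible iff it is input-forced.
\end{itemize}
\end{proposition}

Hence strong structural accessibility lies between the two conditions of Theorem 1. Examples \ref{ex:1} and \ref{ex:2} show that it differs from both.

\section{Proof of the Strong Structural Accessibility Theorems}

We first study input-forced graphs. We then show that one can attach nodes to such a graph so that accessibility can be lost only when its dynamics passes a prescribed list of ``tests''. Finally, we design tests that express a differential system.

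\subsection{Input-forced graphs}

For a function $\varphi$ of the state, and a state or input variable $v$, the chain rule gives
\begin{equation}\label{eq:chain}
\partial_v\dot\varphi=\frac{d}{dt}(\partial_v\varphi)+\sum_{w:\,v\to w}\partial_w\varphi\;\partial_vf_w .
\end{equation}
The first term on the right vanishes when $v$ is an input.

\begin{lemma}\label{lem:force}
Let $\dot x=f(x,u)$ have an input-forced graph, and adjoin a scalar equation $\dot\xi=\gamma(x,\xi)$. Let $\mathcal A$ be a set of analytic functions of $(x,\xi)$ on a box. Suppose that $\gamma\in\mathcal A$, and that $\dot\eta\in\mathcal A$ for every $\eta\in\mathcal A$. Then no member of $\mathcal A$ depends on $x$.
\end{lemma}
\begin{proof}
We show by induction that no member of $\mathcal A$ depends on a black variable. This is true for the inputs. Suppose that $v$ forces $w$, and apply \eqref{eq:chain} to $\eta\in\mathcal A$ in the extended system. None of $\eta,\dot\eta,\gamma$ depends on $v$, and $\eta$ does not depend on the black successors of $v$. What remains is $0=\partial_w\eta\,\partial_vf_w$, so $\partial_w\eta\equiv0$.
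\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
(i) If $\eta(x)$ were an autonomous element, Lemma \ref{lem:force} with $\gamma=0$ and $\mathcal A=\{0,\eta,\dot\eta,\dots\}$ would make it constant.

(ii) Suppose the forcing stops with a nonempty white set ${\sf V}$. If a node $v$ has exactly one successor $w$ in ${\sf V}$, then $v\in{\sf V}$, and the hypothesis gives $w\to v$. Put
$$\xi=\sum_{w\in{\sf V}}w+\sum_{\{v,w\}}vw,$$
where the second sum is over the unordered pairs in ${\sf V}$ with $v\to w\to v$, including $v=w$. For each node $v$ with at least two successors $w\in{\sf V}$, choose numbers $0<|c_{wv}|<1$ whose sum over those $w$ is zero. Set all other $c_{wv}$ to zero. Define
$$f_w=\frac{1+\sum_vc_{wv}v}{\partial_w\xi}\quad (w\in{\sf V}),$$
and $f_w=\sum_{v\in T(w)}v$ for $w\notin{\sf V}$.

For $w\in{\sf V}$, the numerator and denominator are affine with constant term $1$, and together they involve exactly the variables in $T(w)$. The nonzero coefficients of the denominator are $1$ or $2$, so the two are not proportional unless $T(w)$ is empty. Hence $f_w$ depends on exactly $T(w)$. Finally $\dot\xi=|{\sf V}|$, so $\xi$ is an autonomous element.
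\end{proof}

Equation \eqref{eq:chain} and Proposition \ref{prop:dual}-(i) yield two rules for systems with an input-forced graph:
\begin{itemize}
\item[(R1)] If $w$ is the only successor of an input $r$, then $\varphi$ depends on $w$ iff $\dot\varphi$ depends on $r$.
\item[(R2)] If $w$ is a sink and $\dot\varphi$ does not depend on $w$, then $\partial_w\varphi$ is conserved, and hence constant.
\end{itemize}

\begin{lemma}\label{lem:sink}
Let $e$ be a sink of $\G$ such that $\G-e$ is input-forced. If $f\in\Dloc(\G)$ is not accessible, then on some sub-box there is an analytic function $\theta$ of the other states such that $f_e-\dot\theta$ is constant.
\end{lemma}
\begin{proof}
Write $x$ for the other states, and let $\xi$ be an autonomous element. By Proposition \ref{prop:dual}-(i) it depends on $e$. Choose a neighborhood on which $(x,\xi)$ are coordinates ranging over a box. Let $\mathcal A$ consist of all analytic functions of the state on this neighborhood none of whose time derivatives depends on $u$. By Lemma \ref{lem:force} with $\gamma=\dot\xi$, every member of $\mathcal A$ is a function of $\xi$ alone.

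In the original coordinates $\partial_e$ commutes with $d/dt$, because $e$ is a sink. Thus $\partial_e\xi\in\mathcal A$, so $\partial_e\xi=\kappa(\xi)$ with $\kappa$ nowhere zero. The function $\eta=\int d\xi/\kappa(\xi)$ satisfies $\partial_e\eta=1$, so locally $\eta=e-\theta(x)$. Its derivative $\dot\eta=f_e-\dot\theta$ is a function of $\xi$ that does not depend on $e$. It is therefore constant.
\end{proof}

\subsection{Imposing a list of tests}

\begin{definition}
A \emph{test} on a graph $\HH$ is a pair $(r,F)$, where $F$ is a set of state and input nodes and $r\in F$. A system with graph $\HH$ \emph{passes} the test if, on some sub-box, there is an analytic function $\varphi$ of the state such that $\dot\varphi$ depends on $r$ and on no variable outside $F$. We call $\varphi$ a \emph{witness}.
\end{definition}

Let $\HH$ be input-forced, with state nodes ${\sf X}_\HH$, and let $(r_l,F_l)$, $l=1,\dots,L$, be tests on it. For each $x\in{\sf X}_\HH$ we include in this list a test $(v,T(x))$ with $v\in T(x)$. Every system passes these extra tests, with witness $x$.

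Build a graph $\G$ by adding to $\HH$ a state node $e_0$ and, for each $l$, inputs $\rho_l,\tau_l,\omega_l,\sigma_l$ and state nodes $q_l,\tilde q_l,d_l,e_l$, with
\begin{align*}
T(q_l)&=F_l\cup\{\rho_l,\tau_l\},& T(d_l)&=\{\omega_l\},\\
T(\tilde q_l)&=(F_l\setminus\{r_l\})\cup\{\tau_l\},& T(e_l)&=\{d_l,\rho_l,\sigma_l\},
\end{align*}
$$T(e_0)={\sf X}_\HH\cup\{q_l,\tilde q_l,\omega_l,\sigma_l:1\le l\le L\}.$$
No new edge enters $\HH$, so every system with graph $\G$ restricts to one with graph $\HH$.

\begin{lemma}\label{lem:and}\hfill
\begin{itemize}
\item[(i)] If a system in $\Dloc(\G)$ is not accessible, then its restriction to $\HH$ passes all the tests.
\item[(ii)] Suppose $f\in\Dloc(\HH)$ passes all the tests, with witnesses meromorphic on its whole domain. Then $f$ extends to a system with graph $\G$, with the new variables ranging over $\mathbb R$, that conserves a non-constant meromorphic function. If $f\in\D_P(\HH)$ and the witnesses are polynomials, then the extension is in $\D_P(\G)$ and the conserved function is a polynomial.
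\end{itemize}
\end{lemma}
\begin{proof}
(i) In $\G-e_0$, the inputs $\sigma_l,\rho_l,\tau_l,\omega_l$ force $e_l,q_l,\tilde q_l,d_l$, in this order. The forcing of $\HH$ can then proceed. So $\G-e_0$ is input-forced, and Lemma \ref{lem:sink} gives $\theta$ with $\dot\theta=f_{e_0}-c$ for a constant $c$. We now work in $\G-e_0$, where all $e_l,q_l,\tilde q_l$ are sinks.

By (R2), each $\alpha_l=\partial_{e_l}\theta$ is constant. By (R1) applied to $\sigma_l$, it is nonzero. Fix $l$ and put $\psi=\partial_{d_l}\theta$. Equation \eqref{eq:chain} with $v=d_l$ gives
$$\dot\psi=-\alpha_l\,\partial_{d_l}f_{e_l}(d_l,\rho_l,\sigma_l)\not\equiv0 .$$
The function $\psi$ depends on no $e_j$, since the $\alpha_j$ are constant. It depends on no $d_j$, by (R1) applied to $\omega_j$. Consequently $\dot\psi$ cannot involve $d_l$ or $\sigma_l$, so $\dot\psi=\chi(\rho_l)$. Here $\chi$ is non-constant, since otherwise $\psi$ would be an autonomous element.

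Equation \eqref{eq:chain} with $v=\rho_j$ now shows that $\psi$ depends on $q_j$ iff $j=l$. With $v=\tau_j$ it shows that $\psi$ does not depend on $\tilde q_j$ for $j\neq l$. By (R2),
$$\psi=\beta q_l+\tilde\beta\tilde q_l-\varphi,$$
with constants $\beta\ne0$ and $\tilde\beta$, and a function $\varphi$ of ${\sf X}_\HH$. Therefore
$$\dot\varphi=\beta f_{q_l}+\tilde\beta f_{\tilde q_l}-\chi(\rho_l).$$
The right-hand side involves no variable of $\HH$ outside $F_l$. It depends on $r_l$, because its first term does and the other two do not. So $\varphi$ is a witness for the $l$-th test.

(ii) Let $\varphi_l$ be the witnesses, taking $\varphi_l=x$ for the extra tests, and put $\psi_l=q_l-\tilde q_l-\varphi_l$. Define
\begin{align*}
f_{\tilde q_l}&=\tau_l+\lambda\sum_{v\in F_l\setminus\{r_l\}}v, & f_{d_l}&=\omega_l,\\
f_{q_l}&=\rho_l+f_{\tilde q_l}+\dot\varphi_l, & f_{e_l}&=d_l\rho_l+\sigma_l,
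\end{align*}
and $f_{e_0}=\sum_l(\omega_l\psi_l-\sigma_l)$. For all but finitely many $\lambda$, the functions $f_{q_l}$ and $f_{\tilde q_l}$ depend on exactly the prescribed variables. The extra tests make $f_{e_0}$ depend on every $x\in{\sf X}_\HH$. So the system has graph $\G$. Since $\dot\psi_l=\rho_l$, it conserves
$$\xi=e_0+\sum_{l=1}^L(e_l-d_l\psi_l).$$
The claim about polynomials follows from these formulas.
\end{proof}

\subsection{Tests for arithmetic and differentiation}

Call a differential system \emph{normal} if it requires every unknown to be $\not\equiv0$, and all its other conditions have one of the forms
\begin{equation}\label{eq:normal}
a=1,\quad c=a+b,\quad c=ab,\quad \nabla a=(b_1,\dots,b_n).
\end{equation}

\begin{lemma}\label{lem:normal}
Any differential system can be converted in polynomial time into a normal one. On any box, the first has a meromorphic (resp.\ polynomial) solution iff the second does.
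\end{lemma}
\begin{proof}
Move negative terms to the other side of each equation, and introduce unknowns for all subexpressions. An equality $a=b$ is written $a=b\cdot1$. We may thus assume that all equations have the forms \eqref{eq:normal}, and all inequations have the form $g\not\equiv0$.

Next introduce an unknown $\Lambda$, and substitute $g=\hat g-\Lambda$ for each unknown $g$ in the equations. Expand, and again move negative terms across. If $g\not\equiv0$ was required, keep $g$ as an unknown and add the equation $\hat g=g+\Lambda$. Name all subexpressions once more, and require all unknowns to be $\not\equiv0$. The result is normal, and each of its solutions gives a solution of the original system.

Conversely, take a solution of the original system and a point $z^\circ$ where it is analytic. Put $\Lambda=\lambda(1+\sum_i(z_i-z_i^\circ))$. For large $\lambda$, the functions $\Lambda$ and $\hat g$ and all their first derivatives are positive at $z^\circ$. Every new unknown equals a sum of products of these functions and $1$, so it is $\not\equiv0$.
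\end{proof}

Fix a normal system $\E$ and put $k=n+1$. We construct a graph $\HH$ with inputs $u_1,\dots,u_n$ and $s_0,\dots,s_k$, further inputs $r_w$ specified below, and three kinds of state nodes.

The first kind are the nodes $z_1,\dots,z_n$, with $T(z_i)=\{u_i\}$.

The second kind are \emph{registers}. A register $w$ has a \emph{support} $J(w)\subseteq\{0,\dots,k\}$. Its predecessors are its own input $r_w$ and the inputs $s_j$, $j\in J(w)$. Unless $w$ is one of the registers $m_j$ or $\delta_j$, they also include all of $z_1,\dots,z_n$. The registers are:
\begin{center}\small
\begin{tabular}{lll}
register & support & intended row\\ \hline
$m_j$, $0\le j\le k$ & $\{j\}$ & $E_j$\\
$\delta_j$, $j\ne1$ & $\{1,j\}$ & $E_j-E_1$\\
{}$[g]_j$, $1\le j\le k$ & $\{0,j\}$ & $E_0-gE_j$\\
for $c=a+b$ & $\{0,1,2\}$ & $E_0-aE_1-bE_2$\\
for $c=ab$ & $\{1,2\}$ & $E_1-bE_2$\\
for $\nabla a=(b_i)$ & $\{0,\dots,k\}$ & $E_0-aE_1-\sum_ib_iE_{i+1}$
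\end{tabular}
\end{center}
Here $g$ runs over the unknowns, and each of the last three lines gives one register per equation of that form. The \emph{row} of $w$ in a given system is
$$R_w=(\partial_{s_0}f_w,\dots,\partial_{s_k}f_w).$$
The last column shows the rows that our tests will enforce up to scaling, in a basis $E_0,\dots,E_k$ of multiples of the unit vectors.

The third kind are the nodes $p_1,\dots,p_n$, with
$$T(p_i)=\{m_1,u_i,s_{i+1},r_{p_i}\}.$$

Each input $r_w$ forces its node $w$, after which $u_i$ forces $z_i$. So $\HH$ is input-forced. It is acyclic, and its paths have at most two edges.

For a register $w$ and a set $W$ of other registers, the \emph{span test} $w\in\langle W\rangle$ is
$$\big(r_w,\ \{z_i,u_i:1\le i\le n\}\cup\{v,r_v:v\in W\cup\{w\}\}\big).$$
We impose the following span tests, where $w$ is the register of the equation concerned:
\begin{itemize}
\item[(S1)] For each unknown $g$ and $j\ge2$: $[g]_j\in\langle[g]_1,\delta_j\rangle$.
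\item[(S2)] For $a=1$: $[a]_1\in\langle\delta_0\rangle$.
\item[(S3)] For $c=a+b$: $w\in\langle[a]_1,m_2\rangle$, $w\in\langle[b]_2,m_1\rangle$ and $w\in\langle[c]_1,\delta_2\rangle$.
\item[(S4)] For $c=ab$: $w\in\langle[b]_2,\delta_0\rangle$ and $w\in\langle[c]_2,[a]_1\rangle$.
\item[(S5)] For $\nabla a=(b_i)$, with $b_0:=a$, and each $i=0,\dots,n$: $w\in\langle[b_i]_{i+1},\ m_j\ (j\ne0,i+1)\rangle$.
\end{itemize}
We also impose two other families of tests:
\begin{itemize}
\item[(C)] For each $i$: $\big(r_{p_i},\{z_i,s_1,s_{i+1},r_{m_1},r_{p_i}\}\big)$.
\item[(G)] For each gradient equation: $(r_w,F)$, where $F$ consists of $r_w,r_{m_0},r_{m_1}$ and all $z_i,u_i,p_i,r_{p_i}$.
\end{itemize}

\begin{lemma}\label{lem:complete}
A meromorphic solution of $\E$ on a box gives a system with graph $\HH$ that passes all these tests. The system and the witnesses are meromorphic for $z$ in that box and all real values of the other variables. If the solution is polynomial, then the system is in $\D_P(\HH)$ and the witnesses are polynomials.
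\end{lemma}
\begin{proof}
Take the $E_j$ to be the unit vectors and $R_w(z)$ to be the intended rows. Define
\begin{gather*}
\dot z_i=u_i,\qquad \dot w=R_w(z)\cdot s+\kappa_wr_w,\\
\dot p_i=s_{i+1}-m_1u_i+r_{p_i},
\end{gather*}
where $\kappa_w=1$ for the registers $m_j,\delta_j$, and $\kappa_w=z_1+\dots+z_n$ for the others. Since no unknown vanishes identically, this system has graph $\HH$.

For each span test $w\in\langle W\rangle$, the table gives a relation $\sum_v\mu_vR_v=0$ over $v\in W\cup\{w\}$, in which each $\mu_v$ is, up to sign, $1$ or an unknown. For example, the last tests of (S3) and (S4) correspond to
$$R_w=R_{[c]_1}-bR_{\delta_2},\qquad aR_w=R_{[c]_2}-R_{[a]_1}.$$
Then $\varphi=\sum_v\mu_v(z)v$ is a witness, because $\dot\varphi=\sum_v(\dot\mu_vv+\mu_v\kappa_vr_v)$.

For (C), take $\varphi=p_i+z_im_1$, whose derivative is $s_{i+1}+r_{p_i}+z_i(s_1+r_{m_1})$. For (G), take
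$$\varphi=w-m_0+am_1+\sum_{i=1}^nb_ip_i.$$
All terms in $s$ cancel in $\dot\varphi$. The coefficient of $m_1$ is $\sum_i(\partial_{z_i}a-b_i)u_i=0$. This leaves
$$\dot\varphi=\kappa_wr_w-r_{m_0}+ar_{m_1}+\sum_{i=1}^n(b_ir_{p_i}+\dot b_ip_i),$$
as required.
\end{proof}

The converse must deal with arbitrary dynamics, which need not be affine in the inputs.

\begin{lemma}\label{lem:sound}
If some $f\in\Dloc(\HH)$ passes all the tests, then $\E$ has a meromorphic solution on a box. If $f\in\D(\HH)$, this box is $\mathbb R^n$. If $f$ is polynomial of degree at most $D$, each unknown is a quotient of polynomials of degree at most $D$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the field of meromorphic functions of all states and inputs on the domain of $f$. Each row $R_w\in\mathcal M^{k+1}$ has support exactly $J(w)$.

\emph{Step 1: span tests give linear dependence.} Let $\varphi$ be a witness for $w\in\langle W\rangle$. By (R1), it depends on $w$, on no register outside $W\cup\{w\}$, and on no $p_i$. Differentiating $\dot\varphi$ in $s_0,\dots,s_k$ gives
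$$\partial_w\varphi\,R_w+\sum_{v\in W}\partial_v\varphi\,R_v=0$$
on a sub-box. The rank of a matrix over $\mathcal M$ is determined by which minors vanish identically, so it is unchanged by restriction to a sub-box. Hence $R_w$ lies in the $\mathcal M$-span of the $R_v$, $v\in W$.

\emph{Step 2: the algebraic equations.} Let $E_j$ be $\varepsilon_j$ times the $j$-th unit vector, where $\varepsilon_1=1$ and $\varepsilon_j=-\partial_{s_j}f_{\delta_j}/\partial_{s_1}f_{\delta_j}$ for $j\ne1$. The $\varepsilon_j$ are nonzero and do not depend on $z$. Writing $\propto$ for proportionality over $\mathcal M$, we have $R_{m_j}\propto E_j$ and $R_{\delta_j}\propto E_j-E_1$. Assign to each unknown the nonzero element
\begin{equation}\label{eq:g}
g=-\varepsilon_0\,\partial_{s_1}f_{[g]_1}/\partial_{s_0}f_{[g]_1}\in\mathcal M,
\end{equation}
so that $R_{[g]_1}\propto E_0-gE_1$. Now compare coefficients using Step 1.
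\begin{itemize}
\item (S1) gives $R_{[g]_j}\propto E_0-gE_j$ for all $j\geq 1$.
\item (S2) gives $a=1$.
\item The first two tests of (S3) give $R_w\propto E_0-aE_1-bE_2$. The third gives $c=a+b$.
\item In (S4), $R_w$ has no $E_0$ component. So it is proportional both to $E_1-bE_2$ and to $aE_1-cE_2$, which gives $c=ab$.
\item (S5) gives $R_w=\mu\,(E_0-aE_1-\sum_{i\ge1}b_iE_{i+1})$ for some nonzero $\mu\in\mathcal M$.
\end{itemize}

\emph{Step 3: $K_i:=\partial_{u_i}\partial_{m_1}f_{p_i}$ is nonzero.} Let $\varphi$ be a witness for the $i$-th test (C). By (R1) it is a function of $z,m_1,p_i$ that depends on $p_i$. By (R2), $\alpha=\partial_{p_i}\varphi$ is a nonzero constant. Thus $\psi=\partial_{m_1}\varphi$ is a function of $z$ and $m_1$. Equation \eqref{eq:chain} with $v=m_1$ gives
$$\dot\psi=-\alpha\,\partial_{m_1}f_{p_i}\not\equiv0.$$
This expression depends neither on $r_{m_1}$ nor on $u_j$, $j\ne i$. So $\psi$ is a non-constant function of $z_i$ alone. Then $\dot\psi=\psi'(z_i)f_{z_i}(u_i)$ depends on $u_i$, which means $K_i\not\equiv0$.

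\emph{Step 4: the gradient equations.} Let $\varphi$ be a witness for a test (G). By (R1) it is a function of $z,w,m_0,m_1,p_1,\dots,p_n$ that depends on $w$. By (R2), $\alpha=\partial_w\varphi\ne0$ and $\alpha_0=\partial_{m_0}\varphi$ are constants. Differentiating $\dot\varphi$ in $s_0$, $s_1$ and $s_{i+1}$ gives
\begin{align}
\alpha_0\,\partial_{s_0}f_{m_0}&=-\alpha\,\partial_{s_0}f_w=-\alpha\mu\varepsilon_0,\label{eq:s0}\\
\partial_{m_1}\varphi\;\partial_{s_1}f_{m_1}&=-\alpha\,\partial_{s_1}f_w=\alpha\mu a,\label{eq:s1}\\
\partial_{p_i}\varphi\;\partial_{s_{i+1}}f_{p_i}&=-\alpha\,\partial_{s_{i+1}}f_w=\alpha\mu\varepsilon_{i+1}b_i.\label{eq:si}
\end{align}
By \eqref{eq:s0}, $\mu$ does not depend on $z$. By \eqref{eq:s1}, $\partial_{m_1}\varphi$ depends on no state other than $z$. So \eqref{eq:chain} with $v=m_1$ reads
$$\sum_{j=1}^n\big(\partial_{z_j}\partial_{m_1}\varphi\;f_{z_j}+\partial_{p_j}\varphi\;\partial_{m_1}f_{p_j}\big)=0.$$
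Only the $i$-th summand involves $u_i$. Differentiating in $u_i$ gives
$$\partial_{z_i}\partial_{m_1}\varphi\;\partial_{u_i}f_{z_i}+\partial_{p_i}\varphi\;K_i=0.$$
Substituting \eqref{eq:s1} and \eqref{eq:si}, and cancelling $\alpha\mu$, we obtain
\begin{equation}\label{eq:grad}
\partial_{z_i}a=\gamma_ib_i,\qquad
\gamma_i=-\frac{\varepsilon_{i+1}K_i\;\partial_{s_1}f_{m_1}}{\partial_{u_i}f_{z_i}\;\partial_{s_{i+1}}f_{p_i}} .
\end{equation}
This identity no longer involves $\varphi$, so it holds in $\mathcal M$. The factor $\gamma_i$ is nonzero, does not depend on $z$, and is the same for all gradient equations.

\emph{Step 5: removing the other variables.} Write the finitely many functions $g$ and $\gamma_i$ as quotients of analytic functions. Choose a point at which none of the numerators and denominators vanishes, and freeze all variables except $z$ at that point. Each $g$ becomes a nonzero meromorphic function of $z$, and each $\gamma_i$ becomes a nonzero constant. The identities of Step 2 and \eqref{eq:grad} persist. In the coordinates $\tilde z_i=\gamma_iz_i$, the functions $g$ solve $\E$. This change of coordinates maps boxes to boxes and $\mathbb R^n$ to itself. The degree bound follows from \eqref{eq:g}.
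\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Make $\E$ normal by Lemma \ref{lem:normal}. Build $\HH$ and its tests, and let $\G_\E$ be the graph of Section IV-B. The construction takes polynomial time. It creates no cycles, and adds at most two edges to any path of $\HH$.

A non-accessible system with graph $\G_\E$ gives a solution of $\E$, by Lemmas \ref{lem:and}-(i) and \ref{lem:sound}. A solution of $\E$ gives a system with a conserved function, by Lemmas \ref{lem:complete} and \ref{lem:and}-(ii). These lemmas also give the stated domains and the polynomial case. For (ii), note that a meromorphic solution is analytic on a smaller box.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}-(i)]
No algorithm decides whether a polynomial $Q\in\mathbb Z[X_1,\dots,X_m]$ has a zero in $\mathbb Z^m$ \cite{mat}. Given $Q$, let $\E_Q$ be the following system in one independent variable, with $j=1,\dots,2m$:
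\begin{gather*}
\ell'=1,\qquad \nu_j'=0,\qquad \ell g_j'=\nu_jg_j,\qquad g_j\not\equiv0,\\
Q(\nu_1-\nu_{m+1},\dots,\nu_m-\nu_{2m})=0.
\end{gather*}
In a meromorphic solution on $\mathbb R$ we have $\ell=z-z_0$, and the constant $\nu_j$ is the order of $g_j$ at $z_0$. This order is an integer, so $Q$ has an integer zero. Conversely, write an integer zero of $Q$ as differences of non-negative integers $\nu_j$. Then $\ell=z$, $g_j=z^{\nu_j}$ is a polynomial solution.

By Theorem \ref{thm:univ}, if $Q$ has no integer zero, then all systems in $\D(\G_{\E_Q})$ are accessible. If $Q$ has one, then already $\D_P(\G_{\E_Q})$ contains a non-accessible system. This proves the claim for every intermediate class.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The $g_j$ remain unknowns of the normal form of $\E_Q$. By Lemmas \ref{lem:and} and \ref{lem:sound}, a non-accessible polynomial system of degree at most $D$ on $\G_{\E_Q}$ therefore gives a solution with all $|\nu_j|\le D$. A computable bound on $D$ would reduce the existence of an integer zero of $Q$ to a finite search.

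(ii) Theorem \ref{thm:univ}-(ii) gives one reduction. For the other, we first show that a non-accessible system has, locally, a non-constant function with constant time derivative. Let $\xi$ be an autonomous element, and let $j\geq1$ be least such that the differentials of $\xi,\dots,\xi^{(j)}$ are everywhere dependent. Near a generic point, $\eta=(\xi,\dots,\xi^{(j-1)})$ obeys an analytic equation $\dot\eta=\gamma(\eta)$. If $\gamma\equiv0$, then $\dot\xi=0$. Otherwise the flow-box theorem gives a function of $\eta$ with time derivative $1$.

Now take $(x,u)$ as independent variables, and $f_1,\dots,f_N,\xi$ as unknowns. Require $\partial_vf_i\not\equiv0$ or $\partial_vf_i\equiv0$ according to $\G$, together with
$$\partial_{u_j}\xi\equiv0,\quad \sum_i(\partial_{x_i}\xi)^2\not\equiv0,\quad \partial_v\sum_if_i\,\partial_{x_i}\xi\equiv0$$
for all $j$ and $v$. This differential system has a local analytic solution iff $\Dloc(\G)$ contains a non-accessible system.

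For hardness, recall that deciding whether $P_0$ belongs to the ideal $I=(P_1,\dots,P_m)$ of $\mathbb Q[X_1,\dots,X_n]$, for integer polynomials $P_i$, is EXPSPACE-hard \cite{mm}. Consider the system
$$P_i(\partial)g\equiv0\ \ (1\le i\le m),\qquad P_0(\partial)g\not\equiv0.$$
It has no solution if $P_0\in I$. If $P_0\notin I$, extend scalars to $\mathbb C$. Krull's intersection theorem gives a point $\zeta\in\mathbb C^n$, with maximal ideal $\mathfrak m$, and an integer $j$ such that $P_0\notin I+\mathfrak m^j$. Take a linear functional that vanishes on $I+\mathfrak m^j$ but not on $P_0$. It is a combination of derivatives at $\zeta$, so it has the form $P\mapsto(P(\partial)g)(0)$, where $g$ is a polynomial times $e^{\zeta\cdot z}$. All derivatives of $P_i(\partial)g$, $i\ge1$, vanish at the origin. Hence the real or the imaginary part of $g$ is a solution.
\end{proof}

\section{Proof of the Strong Structural Observability Theorem}

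Theorem \ref{thm:main}-(ii) follows from the next two lemmas.

\begin{lemma}
If $\G$ is output-forced, then every system in $\Dloc(\G)$ is observable.
\end{lemma}
\begin{proof}
Let $\mathcal O\subseteq\mathcal K^N$ be the span of the rows $\partial y_i^{(j)}/\partial x$. The map $\omega\mapsto\dot\omega+\omega\,\partial f/\partial x$ satisfies the Leibniz rule and sends $\partial y_i^{(j)}/\partial x$ to $\partial y_i^{(j+1)}/\partial x$. So it preserves $\mathcal O$. It also sends the unit row $dx_i$ to $\partial f_i/\partial x$.

We show by induction that $dx_i\in\mathcal O$ for each black state node. Suppose that $v$ forces $x_j$ in the dual graph. The function attached to $v$ has its $x$-gradient in $\mathcal O$, by definition if $v$ is an output, and by the previous paragraph if $v$ is a black state. The nonzero entries of this gradient are at $x_j$ and at black nodes. Eliminating the latter gives $dx_j\in\mathcal O$.
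\end{proof}

\begin{lemma}\label{lem:sym}
If $\G$ is not output-forced, then some system in $\D(\G)$ is not observable.
\end{lemma}
\begin{proof}
Let ${\sf V}\ne\emptyset$ be the final white set. No state or output node outside ${\sf V}$ has exactly one predecessor in ${\sf V}$. Let ${\sf V}_0$ consist of the nodes of ${\sf V}$ with no predecessor in ${\sf V}$, and define the vector field
$$Z=\sum_{v\in{\sf V}_0}\partial_v+\sum_{v\in{\sf V}\setminus{\sf V}_0}v\,\partial_v .$$
Put $\chi_v=e^v$ for $v\in{\sf V}_0$ and $\chi_v=v$ for $v\in{\sf V}\setminus{\sf V}_0$. Then $Z\chi_v=\chi_v$.

For a state or output node $w$, let $v_1,\dots,v_j$ be its predecessors in ${\sf V}$, and put $L_w=1+\sum_{v\in T(w)\setminus{\sf V}}v$. Attach to $w$ the function
$$\begin{cases}
L_w & \text{if } j=0,\\
L_w\,(\chi_{v_1}+\dots+\chi_{v_j}) & \text{if } j\ge1,\ w\in{\sf V},\\
L_w+(\chi_{v_2}+\dots+\chi_{v_j})/\chi_{v_1} & \text{if } j\ge2,\ w\notin{\sf V}.
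\end{cases}$$
These cases are exhaustive, and they define a system in $\D(\G)$. We have $Zf_w=f_w$ for $w\in{\sf V}\setminus{\sf V}_0$, and $Zf_w=0$ for all other state nodes. These identities say that $Z$ commutes with $d/dt$. Since also $Zh=0$, we get $Zy^{(i)}=0$ for all $i\geq 0$. So the nonzero vector $Z$ annihilates $\mathcal O$, and $\mathcal O\ne\mathcal K^N$.
\end{proof}

\section{Discussion and Concluding Remarks}

The duality found in \cite{aam} concerns the existence of well-behaved dynamics on a network. It does not extend to guarantees about all dynamics, and the proofs indicate why. A symmetry, once chosen, can be respected by each node separately, as in Lemma \ref{lem:sym}. A conservation law is a single identity $\sum_i\partial_{x_i}\xi\,f_i=0$ that couples all nodes, and its coefficients must form a gradient. Restricting which variables each $f_i$ may use is enough to turn this identity into an arbitrary system of algebraic PDEs.

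For the design of networks, zero forcing is the exact rule for placing sensors that work for every meromorphic model. The dual rule is always safe for placing actuators, and it is exact for undirected or self-damped networks. On general directed networks it misses some safe placements, as in Example \ref{ex:2}. By Theorem \ref{thm:main}, so does every other sufficient condition that an algorithm can decide.

Our results have three limitations. First, the graphs $\G_\E$ have many inputs and nodes of large in-degree, and we do not know whether the problem is decidable for a fixed number of inputs. Second, undecidability is proved for dynamics that are meromorphic on the whole space. For locally defined dynamics we obtain the equivalence and the lower bound of Corollary \ref{cor}-(ii). Third, Lemma \ref{lem:sym} uses exponentials and quotients, so for polynomial dynamics we have shown only that output-forcing is sufficient for observability.

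\begin{thebibliography}{99}
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, 1974.
\bibitem{liu16} Y.-Y. Liu and A.-L. Barab\'asi, ``Control principles of complex systems,'' \emph{Rev. Mod. Phys.}, vol. 88, 2016.
\bibitem{aam} M. T. Angulo, A. Aparicio, and C. H. Moog, ``Structural accessibility and structural observability of nonlinear networked systems,'' arXiv:1812.04961, 2018.
\bibitem{pickard} J. Pickard, X. Mao, S. Yang, and C. Chen, ``Structural controllability of large-scale hypergraphs,'' arXiv:2603.19955, 2026.
\bibitem{liu13} Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi, ``Observability of complex systems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 110, 2013.
\bibitem{my} H. Mayeda and T. Yamada, ``Strong structural controllability,'' \emph{SIAM J. Control Optim.}, vol. 17, 1979.
\bibitem{mzc} N. Monshizadeh, S. Zhang, and M. K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
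\bibitem{td} M. Trefois and J.-C. Delvenne, ``Zero forcing number, constrained matchings and strong structural controllability,'' \emph{Linear Algebra Appl.}, vol. 484, 2015.
\bibitem{rhs} G. Reissig, C. Hartung, and F. Svaricek, ``Strong structural controllability and observability of linear time-varying systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{ce} N. Cuneo and J.-P. Eckmann, ``Controlling general polynomial networks,'' \emph{Commun. Math. Phys.}, vol. 328, 2014.
\bibitem{mnev} N. E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Lecture Notes in Math.}, vol. 1346. Springer, 1988.
\bibitem{dl} J. Denef and L. Lipshitz, ``Power series solutions of algebraic differential equations,'' \emph{Math. Ann.}, vol. 267, 1984.
\bibitem{cmp} G. Conte, C. H. Moog, and A. M. Perdon, \emph{Algebraic Methods for Nonlinear Control Systems}, 2nd ed. Springer, 2007.
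\bibitem{mat} Y. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{mm} E. W. Mayr and A. R. Meyer, ``The complexity of the word problems for commutative semigroups and polynomial ideals,'' \emph{Adv. Math.}, vol. 46, 1982.
\end{thebibliography}

\end{document}
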